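# THE CRITICAL LEARNING RATE FOR GLOBAL CONVERGENCE OF NOISY SGD AT DEGENERATE MINIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study constant-step stochastic gradient descent (SGD) on an interpolating loss, with added Gaussian noise whose variance is proportional to the loss. It has been claimed that this algorithm converges almost surely to the global minima whenever one of them is degenerate, for all learning rates below a dimension-free bound. We show that the claim is false, and we find the exact threshold for minima with a weighted homogeneous leading part. These minima may be non-smooth, non-convex and non-isolated. Each has an explicit critical learning rate, determined by its mini-batch Hessians and its orders of vanishing. Under a recurrence condition, one subcritical minimum gives almost sure global convergence from every initialization. Conversely, a supercritical minimum with at least two flat directions repels the iterates, except possibly at finitely many learning rates. The results concern the discrete algorithm, whose threshold differs from that of its diffusion model.

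## 1 INTRODUCTION

An over-parameterized model can fit its training data exactly, so the optimal value of its loss $g$ is known to be zero. Noise of variance proportional to $g$ can then move SGD out of bad local minima while vanishing at the global ones. The paper *On the Convergence of SGD under the Over-parameter Setting*, cited below as [S], adds such noise with probability $q$ at each step. Its main result, Theorem 3.1, asserts almost sure global convergence when some minimum has a local structure of order higher than two. The bound it places on the learning rate $\epsilon$ involves neither that order nor the dimension. This leaves two questions.

1. For exactly which learning rates does the algorithm converge?
2. Which features of a degenerate minimum decide this when the learning rate is not small?

Suppose that a minimum has non-zero Hessian eigenvalues $\lambda_j$, and that the loss vanishes to orders $k_1\ge\dots\ge k_m>2$ in $m\ge2$ further directions. For full batches, our answer is that the minimum attracts when $\epsilon\lambda_{\max}<2$ and

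$$\sum_j\frac1{2-\epsilon\lambda_j}+\sum_{i=3}^m\frac1{k_i}<\frac2{\epsilon q},\tag{1}$$

and that this bound on $\epsilon$ is sharp. The two flattest directions do not appear in it.

**Related Works** On the first question, the closest result is that of Wojtowytsch (2021a). He proves almost sure global convergence with loss-scaled noise and a small learning rate, assuming a Polyak–Łojasiewicz inequality where the loss is small. That inequality fails at minima with flat directions of order above two. Bao et al. (2025) treat nearly convex losses with quadratic growth. Huynh & Engquist (2026) treat a noisy Newton method at a non-degenerate minimum. Our passage from local to global convergence follows the restart idea in Wojtowytsch (2021a) and the Markov chain viewpoint of [S].

On the second question, Wu et al. (2018) and Mulayoff & Michaeli (2024) study the mean-square stability of linearized SGD, and our quadratic Lyapunov function comes from this second-moment analysis. Chemnitz & Engel (2024) show that a Lyapunov exponent decides the stability of regular minima under plain SGD. For diffusion models with loss-scaled noise, Wojtowytsch (2021b) finds a codimension-dependent threshold for the existence of an invariant density when the minima are non-degenerate. Mori et al. (2022) introduce the time change that turns the loss into its logarithm. None of these results gives a convergence threshold for the discrete algorithm at a degenerate minimum.

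**Contributions**

1. We prove almost sure global convergence below an explicit critical learning rate (Theorem 3.1). The minimum need not be isolated, and the negative gradient need not point towards it. Both are assumed in [S].
2. We prove that this learning rate is exact when there are at least two flat directions (Theorem 3.2). This also gives a smooth convex counterexample to Theorem 3.1 of [S].
3. We obtain convergence of the iterates to a single point and identify the possible limits (Corollary 3.1).

**Technical Insight** Measure time by the accumulated loss. The quadratic directions then equilibrate first, and their effect is to lower the inverse temperature $2/(\epsilon q)$ felt by the flat directions. The flat directions relax on a hierarchy of time scales. At the threshold, the slowest two behave like a planar random walk, which is the borderline case for reaching a point.

We make this rigorous with powers and logarithms of nearly quadratic functions, in the manner of Lamperti (1960). For repulsion the function is explicit. For attraction it needs a corrector, which we obtain by separating from all limiting occupation measures. This use of duality is familiar from persistence theory (see Benaïm, 2018).

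## 2 PROBLEM FORMULATION

Section 2.1 describes the loss and its minima. Section 2.2 describes the algorithm.

### 2.1 OPTIMIZATION UNDER OVER-PARAMETRIZATION

Let $g=\frac1N\sum_{i=1}^Nr_i^2$ on $\mathbb R^d$, where $r_i$ is the residual of the $i$-th sample. Let $\xi$ be a random mini-batch and $g_\xi$ its mean squared residual. We write $\partial g$ for the Clarke subdifferential.

**Assumption 2.1.** *The residuals are locally Lipschitz and $J^*=\{g=0\}$ is non-empty. The sampled subgradient $G(\theta,\xi)\in\partial g_\xi(\theta)$ is Borel, and $\bar G(\theta)=\mathbb E\,G(\theta,\xi)$ belongs to $\partial g(\theta)$.*

In particular $\sqrt g$ is locally Lipschitz, and $|G|\le C\sqrt g$ on bounded sets.

**Definition 1.** *A point $\theta^*\in J^*$ is a **weighted minimum**, with real orders $k_1\ge\dots\ge k_m>2$ and symmetric batch Hessians $H_\xi$, if there are $C^\infty$ local coordinates*

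$$(s,y,u)\in\mathbb R^{d-m-d_0}\times\mathbb R^m\times\mathbb R^{d_0},\qquad m+d_0\ge1,$$

*centred at $\theta^*$, with the vectors $\nabla u_j(\theta^*)$ orthonormal, such that the following hold with $v_i=1/k_i$.*

1. *We have $g=g_0+R$, where $g_0=\frac12u^THu+h(y)$ and $H=\mathbb EH_\xi\succ0$.*
2. *The function $h$ is locally Lipschitz and positive off the origin, and $h(t^{v_1}y_1,\dots,t^{v_m}y_m)=t\,h(y)$ for $t>0$. At almost every point of each line, all elements of $\partial h$ have the same component along that line.*
3. *As $\theta\to\theta^*$, $R=o(g_0)$. Almost everywhere, $\partial_sR=O(g_0)$, $\partial_{y_i}R=o(g_0^{1-v_i})$ and $\partial_uR=o(g_0^{1/2})$.*
4. *As $\theta\to\theta^*$, $G(\theta,\xi)=\nabla_\theta(\frac12u^TH_\xi u)+o(\sqrt g)$ for each batch $\xi$.*

The coordinates $s$ run along the set of minima, the $u$ are the quadratic directions, and the $y$ are the flat directions. Any one of these groups may be absent. The condition on lines holds if $h$ is $C^1$. It also holds if $h$ is semialgebraic, by the chain rule along curves of Davis et al. (2020).

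Given items 1–3, item 4 is automatic for full batches. It holds for arbitrary mini-batches if each residual either is linear in $u$ or has a local Lipschitz constant tending to zero at $\theta^*$.

Here are three examples, each with full batches.

- By the splitting lemma, a smooth loss has the form $\frac12u^THu+f(y)$ near a minimum, with $f=O(|y|^4)$. If the quartic part of $f$ is positive definite, the minimum is weighted, with all $k_i=4$.
- If $g=\sum_{i\le m}F_i^4$ for a smooth submersion $F$, every point of the manifold $J^*$ is weighted.
- The curved valley $g=\theta_1^{12}+\sum_{i\ge2}(\theta_i-\theta_1^2)^4$, written in the components of $\theta$, has orders $(12,4,\dots,4)$. It violates Assumption 2.2 of [S], because $\langle\nabla g,\theta\rangle<0$ near $0$ on the curve $\theta_i=\frac32\theta_1^2$, $i\ge 2$.

### 2.2 THE NOISE OF SGD

We study iteration (5) of [S]:

$$\theta_{n+1}=\theta_n-\epsilon\Big(G(\theta_n,\xi_n)+\sqrt{\min\{g(\theta_n),K_0\}}\;\tau_n\mathcal N_n\Big).\tag{2}$$

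Here $K_0>0$, the $\xi_n$ are copies of $\xi$, the $\mathcal N_n$ are standard Gaussian vectors, and the $\tau_n$ are Bernoulli variables with $P(\tau_n=1)=q\in(0,1]$. All are independent. We need one condition to prevent escape to infinity.

**Assumption 2.2.** *There is a closed ball $\mathbb B$ that, from every initialization, is almost surely visited infinitely often.*

Points of $J^*$ are fixed by (2), so $J^*\subset\mathbb B$ is compact. Assumption 2.2 follows from the conditions at infinity in [S], together with a bound on the noise cap $K_0$.

**Claim 2.1.** *Suppose that $|p-p'|\le c\max\{|\theta-\theta'|,1\}$ for all $p\in\partial g(\theta)$ and $p'\in\partial g(\theta')$. Suppose that outside a ball, $\mathbb E|G|^2\le M_0|\bar G|^2$ and $|\bar G|^2\ge\max\{16c^2M_0,\,qdK_0\}$. Then Assumption 2.2 holds for $\epsilon\le1/(2cM_0)$.*

*Proof.* Integration along a segment gives $g(\theta+\Delta)\le g(\theta)+\langle\bar G,\Delta\rangle+c|\Delta|+\frac c2|\Delta|^2$. Since $M_0\ge1$, a step from outside the ball has $\mathbb E|\Delta|^2\le2\epsilon^2M_0|\bar G|^2$. The expected change of $g$ is therefore at most $-\epsilon|\bar G|^2(1-\frac{\sqrt2}4-\frac12)$, which is below a negative constant. As $g\ge0$, the return time to the ball has finite mean. $\square$

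## 3 MAIN RESULTS

Fix a weighted minimum. For a symmetric matrix $P$, let $\mathcal M(P)$ be the solution $Y$ of

$$HY+YH=\mathbb E[H_\xi PH_\xi].$$

Since $Y=\int_0^\infty e^{-tH}\,\mathbb E[H_\xi PH_\xi]\,e^{-tH}dt$, the map $\mathcal M$ preserves positive semidefiniteness. Define

$$\Lambda(\epsilon)=\frac12\sum_{j\ge0}\epsilon^j\operatorname{tr}\mathcal M^j(I)\in[0,\infty],\qquad\gamma=\sum_{i=3}^m\frac1{k_i},$$

$$\epsilon_c(\theta^*)=\sup\big\{\epsilon>0:\ \epsilon q\,(\Lambda(\epsilon)+\gamma)<2\big\}.\tag{3}$$

For full batches $\mathcal M^j(I)=(H/2)^j$, so $\epsilon<\epsilon_c$ is condition (1). If there are no quadratic directions, then $\Lambda=0$ and $\epsilon_c=2/(q\gamma)$.

Our first theorem needs only one well-behaved minimum. The rest of $J^*$ is unrestricted.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta^*$ be a weighted minimum with $\epsilon<\epsilon_c(\theta^*)$. Then for every initialization $\theta_1\in\mathbb R^d$,*

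$$\operatorname{dist}(\theta_n,J^*)\to0\quad\text{and}\quad g(\theta_n)\to0\qquad\text{a.s.}$$

*If $\theta_1\notin J^*$, then for each neighbourhood of $\theta^*$ the iterates converge to a point of that neighbourhood with positive probability.*

*Proof sketch.* We choose coordinates in which faster directions do not disturb slower ones. We then correct a quadratic function of these coordinates so that a small power of it is a supermartingale. This gives a neighbourhood from which convergence is likely. The Gaussian noise reaches that neighbourhood from every compact set disjoint from $J^*$. The full proof is in Appendices A.3 and A.4. $\square$

For the converse, call a weighted minimum **supercritical** if

- $m\ge2$ and $\epsilon>\epsilon_c(\theta^*)$, and
- either $q=1$ or all the matrices $I-\epsilon H_\xi$ are invertible.

The second condition excludes at most finitely many learning rates, and none when $d_0=0$. Let $\mathcal Z$ be the event that some iterate lies exactly in $J^*$. It is null if $q=1$, $\theta_1\notin J^*$ and $J^*$ has Lebesgue measure zero.

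**Theorem 3.2.** *Let Assumptions 2.1 and 2.2 hold, and let $\theta_1\in\mathbb R^d$.*

1. *A supercritical minimum has a neighbourhood that is visited only finitely often, almost surely on $\{\operatorname{dist}(\theta_n,J^*)\to0\}\setminus\mathcal Z$.*
2. *If every point of $J^*$ is supercritical, then almost surely off $\mathcal Z$ the sequence $(\theta_n)$ is dense in $\mathbb R^d$.*

*Proof sketch.* We weight each squared coordinate by the logarithm of its scale, and show that the logarithm of the sum is a submartingale. A Taylor expansion suffices when the steps are small compared with the distance to $J^*$. When they are comparable, we use the subharmonicity of $\log|x|$ in dimension $m\ge2$. The full proof is in Appendix A.5. $\square$

The threshold cannot be read off the diffusion $d\theta=-\nabla g\,dt+\sqrt{\epsilon qg}\,dB$. Multiplying $g$ by a constant only changes the clock of that diffusion, whereas it changes (3) whenever $d_0\ge1$. For $m=2$ and $d_0\ge1$, the threshold for almost sure convergence is given by a second-moment condition on the quadratic directions alone.

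Together, the two theorems identify the minima that the algorithm selects.

**Corollary 3.1.** *Let Assumptions 2.1 and 2.2 hold. Suppose that each point of $J^*$ is a weighted minimum that either has $\epsilon<\epsilon_c$ or is supercritical, and that at least one is of the first kind. Then, from every initialization, almost surely $\theta_n$ converges to a point of $J^*$ and $\sum_ng(\theta_n)<\infty$. Off $\mathcal Z$, the limit is almost surely of the first kind.*

We do not decide the case $\epsilon=\epsilon_c$, and we claim no converse for $m\le1$. Definition 1 neither contains nor is contained in the local assumption of [S]. We do not treat SGD without the added noise.

# A APPENDIX

## A.1 COUNTER-EXAMPLE

**Claim A.1.** *Theorem 3.1 of [S] fails for $g(\theta)=|\theta|^4/(1+|\theta|^2)$, with $N=1$, $K_0=1$ and $\epsilon=1/20$, whenever $q(d-2)>160$.*

*Proof.* Since $g=|\theta|^2-1+(1+|\theta|^2)^{-1}$, its Hessian has eigenvalues in $[0,5/2]$, and $|\nabla g|\to\infty$ at infinity. The assumptions of [S] hold with $c=5/2$, $M_0=2$ and $r_{\theta^*}=3$. That theorem therefore asserts convergence for every $\epsilon<1/10$.

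The only minimum is weighted, with $d_0=0$, $m=d$ and all $k_i=4$. Hence $\epsilon_c=8/(q(d-2))<1/20$. Claim 2.1 gives Assumption 2.2. A noiseless step cannot send a non-zero point to $0$, because $\epsilon c<1$, so $\mathcal Z$ is null when $\theta_1\ne0$. By Theorem 3.2 the iterates are almost surely dense in $\mathbb R^d$. $\square$

## A.2 AUXILIARY LEMMAS

We use two standard consequences of Lévy's zero-one law for Markov chains.

- **(L1)** Suppose a shift-invariant event has probability bounded below from all points of a set $A$. Then it occurs almost surely when $A$ is visited infinitely often.
- **(L2)** Suppose the probability of later visiting $A'$ is bounded below on $A$. Then, almost surely, infinitely many visits to $A$ imply infinitely many visits to $A'$.

The first lemma is of a known type (Bogachev & Röckner, 1995). We include a proof.

**Lemma A.1.** *Let $\mu$ be a probability measure on $\mathbb R^p$ and $a$ a bounded Borel vector field, with $\int(\Delta\phi+a\cdot\nabla\phi)\,d\mu=0$ for all $\phi\in C_c^\infty$. Then $\mu$ has a density. If $a=\nabla U$ $\mu$-a.e. for a Lipschitz function $U$, the density is a constant multiple of $e^U$.*

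*Proof.* Let $E$ be the kernel of $(1-\Delta)^{-1}$. Both $E$ and $\nabla E$ lie in $L^1\cap L^r$ for some $r>1$. The equation gives $\mu=E*\mu-\nabla E*(a\mu)$. So $\mu$ has a density $\varrho$, and repeated use of Young's inequality gives $\varrho\in L^2$. Then $(1-\Delta)\varrho\in H^{-1}$, so $\varrho\in H^1$.

In the gradient case, $f=\varrho e^{-U}$ solves $\operatorname{div}(e^U\nabla f)=0$ weakly. Test with $\zeta f/(1+f)$, where $0\le\zeta\in C_c^\infty$:

$$\int\frac{\zeta e^U|\nabla f|^2}{(1+f)^2}=\int\big(f-\log(1+f)\big)e^U(\Delta\zeta+\nabla U\cdot\nabla\zeta)\le\|\Delta\zeta\|_\infty+C\|\nabla\zeta\|_\infty .$$

Taking wider and wider cutoffs $\zeta$ shows that $f$ is constant. $\square$

From now on fix a weighted minimum $\theta^*$. The symbols $o$, $O$ and $\asymp$ refer to $\theta\to\theta^*$ with $\theta\notin J^*$, uniformly in the noise. Put

$$\beta=\frac2{\epsilon q},\qquad|v|=\sum_iv_i,\qquad D_t(y,u)=\big((t^{v_i}y_i)_i,\,t^{1/2}u\big).$$

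Let $\Gamma$ be the compact set of pairs $(\omega,b)$ with $\omega=(\omega_y,\omega_u)$, $g_0(\omega)=1$ and $b\in\partial h(\omega_y)$. We write $\omega_i$ for the components of $\omega_y$, and $h(\omega)$ for $h(\omega_y)$. Euler's identity passes to limits and convex hulls, so

$$\sum_iv_i\omega_ib_i=h(\omega)\quad\text{on }\Gamma.\tag{4}$$

**Lemma A.2.** *After a linear change among the $y_i$ of equal order, there are smooth coordinates $(S,X)$ centred at $\theta^*$, with $X=(x,u)$, and a map $\theta\mapsto(\omega,b)\in\Gamma$, with the following properties. The gradients of the components of $X$ are orthonormal at $\theta^*$, locally $J^*=\{X=0\}$, and*

$$X=D_g(\omega+o(1)),\qquad\langle\nabla x_i,\bar G\rangle=g^{1-v_i}(b_i+o(1)),\qquad\langle\nabla S_j,\bar G\rangle=O(g).$$

*Proof.* Give the coordinates $s,y_i,u$ the weights $0,v_i,\frac12$. A coordinate of weight $w$ is $O(g^w)$. For each weight $w$ that occurs, let $M_w$ be the submanifold where all coordinates of larger weight vanish. Let $\Pi_w$ be the composition of the nearest-point projections onto the $M_{w'}$, with $w'$ decreasing from the largest weight to $w$.

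Replace each coordinate $\zeta$ of weight $w$ by $\tilde\zeta=\zeta\circ\Pi_w$. This defines $(S,x,u)$ and leaves $u$ unchanged. Since $\Pi_w$ fixes $M_w$, we have $\tilde\zeta=\zeta+o(g^w)$.

For $w'\ge w$ we have $\tilde\zeta=\tilde\zeta\circ\Pi_{w'}$. Along $M_{w'}$, the differential of $\Pi_{w'}$ is the orthogonal projection onto the tangent space. So $\nabla\tilde\zeta$ is tangent to $M_{w'}$ there. If $\zeta'$ has weight $w''>w$, take for $w'$ the weight just below $w''$. Then $\langle\nabla\tilde\zeta,\nabla\zeta'\rangle$ vanishes on $M_{w'}$, and hence

$$\langle\nabla\tilde\zeta,\nabla\zeta'\rangle=O(g^{w''}).\tag{5}$$

At $\theta^*$, the vector $\nabla\tilde\zeta$ is the projection of $\nabla\zeta$ onto the tangent space of $M_w$, and it is orthogonal to the smaller submanifolds. So the new gradients are independent, and those of different weights are orthogonal. A linear change within each flat weight makes the gradients of $X$ orthonormal. For flat coordinates of equal weight we then have $\langle\nabla x_i,\nabla y_j\rangle=\delta_{ij}+o(1)$.

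Put $\omega=D_{1/g_0}(y,u)$. Since $\partial g\subset\partial g_0+\partial R$, there is $b\in\partial h(\omega_y)$ with

$$\bar G=\sum_jO(g)\nabla s_j+\sum_ig^{1-v_i}(b_i+o(1))\nabla y_i+\sum_jO(g^{1/2})\nabla u_j.$$

Pair this with $\nabla x_i$. Larger weights contribute $O(g)$ by (5), and smaller weights contribute $o(g^{1-v_i})$. Pairing with $\nabla S_j$ gives $O(g)$ in the same way. $\square$

**The truncated chain.** Fix $\kappa\in(0,\frac14)$ with $\frac12-\kappa>v_i$ for all $i$. Near $\theta^*$, the *truncated chain* is (2) with $\mathcal N$ conditioned on $|\mathcal N|\le g^{-\kappa}$. Let $\theta'$ be its next state, and let $\delta f=f(\theta')-f(\theta)$.

Put $\Upsilon=1+\tau|\mathcal N|$. Every moment of $\Upsilon$ is bounded, $\sqrt g\,\Upsilon=o(g^{v_i})$ for all $i$, and $g(\theta')\le Cg\Upsilon^2$. Taylor's formula, Lemma A.2 and item 4 of Definition 1 give

$$\begin{gathered}|\delta X|+|\delta S|\le C\sqrt g\,\Upsilon,\qquad\delta X=-\epsilon(0,H_\xi u)-\epsilon\sqrt g\,\tau\mathcal N'+o(\sqrt g)\Upsilon,\\\mathbb E\,\delta x_i=-\epsilon g^{1-v_i}(b_i+o(1)),\qquad\mathbb E\,\delta S=O(g).\end{gathered}\tag{6}$$

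Here $\mathcal N'$ is the image of $\mathcal N$ under the differential of $X$ at $\theta^*$. It converges to a standard Gaussian vector, with all moments.

Define the normalized drift

$$\mathcal A\psi=\frac{2\,\mathbb E\,\delta\psi}{\epsilon^2qg}.$$

Three facts follow from (6).

**(a)** $\mathcal A(x_i^2/2)=1-\beta\omega_ib_i+o(1)$.

**(b)** If $\psi(X)$ has a Lipschitz gradient near $0$, with $\partial_{x_i}\psi=O(g^{v_i})$ and $\partial_u\psi=O(\sqrt g)$, then $\mathcal A\psi=O(1)$.

**(c)** If $\psi$ is continuous and $\psi\circ D_t=t\psi$, then $\mathcal A\psi=\mathcal B\psi(\omega)+o(1)$, where

$$\mathcal B\psi(\omega)=\frac2{\epsilon^2q}\Big[\mathbb E\,\psi\big(\omega_y,(I-\epsilon H_\xi)\omega_u-\epsilon\tau\mathcal N_u\big)-\psi(\omega)\Big]$$

and $\mathcal N_u$ is standard Gaussian. Indeed, $\psi(X')/g=\psi(D_{1/g}X')$ is bounded by $C\Upsilon^2$, and the rescaled flat coordinates move by $o(1)$.

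**The quadratic form.** Let $P_K=\frac12\sum_{j\le K}\epsilon^j\mathcal M^j(I)\succeq\frac12I$. Telescoping gives

$$HP_K+P_KH-\epsilon\,\mathbb E[H_\xi P_KH_\xi]=H-\tfrac12\epsilon^{K+1}\mathbb E[H_\xi\mathcal M^K(I)H_\xi]\preceq H.$$

If $\epsilon<\epsilon_c$, then $\Lambda+\gamma<\beta$, and we take $P=\lim_KP_K$. If $\epsilon>\epsilon_c$, then $\Lambda+\gamma>\beta$, and we take $P=P_K$ with $K$ so large that $\operatorname{tr}P+\gamma>\beta$. Put

$$Q=\tfrac12u^TPu,\qquad\beta'=\beta-\operatorname{tr}P.$$

Since $\frac12\omega_u^TH\omega_u=1-h(\omega)$, we obtain

$$\begin{aligned}\epsilon<\epsilon_c:&\qquad\beta'>\gamma,\quad\mathcal BQ=\beta h(\omega)-\beta';\\\epsilon>\epsilon_c:&\qquad\beta'<\gamma,\quad\mathcal BQ\ge\beta h(\omega)-\beta'.\end{aligned}\tag{7}$$

When $d_0=0$ this holds with $Q=0$ and $\beta'=\beta$.

**Lemma A.3.** *Let $0<\rho'\le\rho$ be small, and let $T$ be the exit time of the truncated chain from $\{|X|<\rho',\,|S|<\rho\}$. Start in this box with $|S|\le\rho/2$, and suppose that $\Sigma=\mathbb E\sum_{n<T}g(\theta_n)$ is finite. Then $S_{n\wedge T}$ converges almost surely. Outside an event of probability $C\Sigma/\rho^2$, we have $|S_n|<\rho$ for all $n\le T$, and the truncated chain agrees up to time $T$ with a coupled copy of (2). The constant $C$ does not depend on $\rho$ or $\rho'$.*

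*Proof.* By (6), the predictable part of $S_{n\wedge T}$ has expected total variation at most $C\Sigma$, and the martingale part has second moment at most $C\Sigma$. Apply the inequalities of Markov and Doob. The two chains can be coupled to separate at a given step with probability at most $P(|\mathcal N|>g^{-\kappa})\le Cg$. Sum over the steps. $\square$

## A.3 THE CORRECTOR

Assume $\epsilon<\epsilon_c$ and $m\ge1$. We distinguish two cases.

- **Case 1:** $\beta'>|v|-2v_1$. Put $c_i=v_i$ for all $i$.
- **Case 2:** $\gamma<\beta'\le|v|-2v_1$. Then $m\ge2$ and $v_1<v_2$. Put $c_1=v_2$, and $c_i=v_i$ for $i\ge2$.

In both cases $c_1=\min_ic_i$ and $\sum_ic_i-\beta'<2c_1<1$. For $V_0=\frac12\sum_ic_ix_i^2+Q$, facts (a) and (c), with (4) and (7), give

$$\mathcal AV_0=\sum_ic_i-\beta'-\beta(c_1-v_1)\omega_1b_1+o(1).\tag{8}$$

Fix $k'\in(2,k_m)$ and let $F_0=\mathbf 1\{g\ge|X|^{k'}\}$. Since $h(x)=O(|X|^{k_m})$, we have $F_0\,h(\omega)\to0$.

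**Lemma A.4.** *There are $\eta>0$ and a continuous function $V(X)\asymp|X|^2$ such that, near $\theta^*$,*

$$\mathcal AV\le2c_1-\eta-2F_0.\tag{9}$$

*Moreover, there are constants $\tilde c_i\ge c_1$ such that, when also $g/|X|^2\to0$,*

$$V=(\tfrac12+o(1))\sum_i\tilde c_ix_i^2,\qquad\delta V=\sum_i\tilde c_ix_i\,\delta x_i+o(|X|\sqrt g)\Upsilon^2.\tag{10}$$

*Proof.* **Step 1: test functions.** For $x\ne0$, let $[x]$ be the point of $\{h=1\}$ on the dilation orbit of $x$. The first family consists of

$$Q\qquad\text{and}\qquad\pm\phi([x])\min\{Q,Kh(x)\}.\tag{I}$$

Here $K\in\mathbb N$, and $\phi$ runs through a countable dense subset of $C(\{h=1\})$ containing $1$. The latter functions are set to zero at $x=0$. Fact (c) applies to all of them.

In Case 2 we use two more families. Group the flat indices by weight into blocks $I_0=\{1\},I_1,\dots,I_L$, with weights $w_0<\dots<w_L$. Note that $2\in I_1$. Subscripts such as $\le l$ refer to unions of blocks. For $2\le l\le L$ and $K\in\mathbb N$, take

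$$\frac{Q_l^2}{Q_l+KA_l},\qquad\text{where }\ Q_l=Q+\tfrac12\sum_{i\in I_{\ge l}}v_ix_i^2,\quad A_l=\sum_{i\in I_{<l}}|x_i|^{2w_l/v_i}.\tag{II}$$

Put $z_i=x_i/|x_1|^{v_i/v_1}$ for $i\ge2$. For $1\le l\le L$ and $\varsigma=\pm1$, take

$$\pm\mathbf 1\{\varsigma x_1>0\}\,|x_1|^{2w_l/v_1}\,\phi(z_{I_1},\dots,z_{I_l}),\tag{III}$$

where $\phi$ runs through a countable $C^2$-dense subset of $C_c^\infty$.

A function (II) is $C^2$ off the origin, with bounded Hessian near it. Since $A_l=o(|X|^2)$, it equals $Q_l+o(|X|^2)$ and has gradient $\nabla Q_l+o(|X|)$. Its $j$-th partial derivative is $O(|X_j|)$.

A function (III) is $C^2$ off $\{x_{\le l}=0\}$, and is homogeneous of degree $2w_l$ in variables of weight at most $w_l$. So its Hessian is bounded near the origin, and its $i$-th partial derivative is $O(g^{v_i})$. It is $o(|X|^2)$, with gradient $o(|X|)$, because $w_l>v_1$.

Fact (b) therefore applies to families (II) and (III). Enumerate all the test functions as $\psi_1,\psi_2,\dots$. Adding a finite non-negative combination of them to $V_0$ gives a function $V\asymp|X|^2$ satisfying (10). For this, note that the functions (I) have increments $O(g\Upsilon^2)$, and that all of them except $Q$ are $O(h(x))=o(|X|^2)$.

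**Step 2: separation.** Put $F=2F_0+\beta(c_1-v_1)|\omega_1b_1|$ and fix $\eta'>0$. By (8), it suffices to find a finite non-negative combination $\psi$ with $F+\mathcal A\psi\le\eta'$ near $\theta^*$. Suppose there is none.

Choose neighbourhoods $U_j$ shrinking to $\theta^*$ such that $(F,\mathcal A\psi_1,\dots,\mathcal A\psi_j)$ is bounded on $U_j\setminus J^*$. The closed convex hull of its values meets $[\eta',\infty)\times[0,\infty)^j$. Otherwise a strictly separating functional would have non-negative coefficients. We could increase the first coefficient slightly and divide by it, which would give the combination $\psi$.

So there are finitely supported probability measures $\nu_j$ on $U_j\setminus J^*$ with

$$\liminf_j\int F\,d\nu_j\ge\eta',\qquad\liminf_j\int\mathcal A\psi_i\,d\nu_j\ge0\quad\text{for all }i.\tag{11}$$

Pass to a subsequence along which the law of $(\omega,b)$ converges to a probability measure $\nu$ on $\Gamma$. Skorokhod's representation and Fatou's lemma give the following rule. Suppose that, for $\nu$-almost every point of $\Gamma$, $\limsup\mathcal A\psi_i\le f(\omega,b)$ along all sequences $\theta\to\theta^*$ whose images tend to that point. Then $\int f\,d\nu\ge0$.

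We will show that $\int F\,d\nu_j\to0$, contradicting (11).

**Step 3: the quadratic directions.** Apply the rule to family (I) and let $K\to\infty$. Dominated convergence gives

$$\int(\beta h(\omega)-\beta')\,d\nu\ge0,\qquad\int_{\omega_y\ne0}\phi([\omega_y])\,(\beta h(\omega)-\beta')\,d\nu=0.$$

Subtract, taking $\phi=1$. Since $\beta'>0$, we conclude that

$$\nu(\omega_y=0)=0,\qquad\mathbb E_\nu\big[\beta h(\omega)\,\big|\,[\omega_y]\big]=\beta'.\tag{12}$$

As $F_0h(\omega)\to0$, it follows that $\int F_0\,d\nu_j\to0$. This settles Case 1. In Case 2 it remains to prove that $\nu(\omega_1\ne0)=0$.

**Step 4: the faster flat blocks do not dominate.** We show by downward induction that $\nu(\omega_{\le l}=0)=0$ for $l=L,\dots,1$. The case $l=L$ is (12).

Assume the statement for some $l\ge2$, and let $\psi$ be the function (II). Along a sequence whose limit has $\omega_{\le l}\ne0$, we have $Q_l+KA_l\asymp g^{2w_l}$ and

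$$\sigma:=\frac{Q_l}{Q_l+KA_l}\ \longrightarrow\ \sigma_K:=\frac{w_l|\omega_{I_l}|^2}{w_l|\omega_{I_l}|^2+2KA_l(\omega)}.$$

By (6), the increments $\delta Q_l$ and $\delta A_l$ are $o(g^{2w_l})$, and

$$\mathcal AA_l=o(1),\qquad\mathbb E(\delta A_l)^2=o(g^{1+2w_l}),\qquad\mathbb E(\delta Q_l)^2\le Cg(Q_l+g).$$

The first two derivatives of $\psi$ with respect to $Q_l$ are $2\sigma-\sigma^2$ and $2(1-\sigma)^2/(Q_l+KA_l)$. Taylor's formula in $(Q_l,A_l)$, with (4) and (7), gives

$$\limsup\mathcal A\psi\le(2\sigma_K-\sigma_K^2)\Big(\sum_{i\in I_{\ge l}}v_i-\beta'+\beta\sum_{i\in I_{<l}}v_i\omega_ib_i\Big)+C\sigma_K(1-\sigma_K)^2,$$

where $C$ does not depend on $K$. As $K\to\infty$, $\sigma_K\to\mathbf 1\{\omega_{<l}=0\}$. The rule therefore gives

$$\Big(\sum_{i\in I_{\ge l}}v_i-\beta'\Big)\,\nu(\omega_{<l}=0)\ge0.$$

The first factor is at most $\gamma-\beta'<0$. This completes the induction.

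**Step 5: the flattest direction is not felt.** Suppose $\nu(\varsigma\omega_1>0)>0$, and condition $\nu$ on this event. Regard $z=(z_i)_{i\ge2}$ as a function of $\omega$. It carries the same information as $[\omega_y]$.

By homogeneity, the numbers $p_i=|\omega_1|^{v_i/v_1}b_i/h(\omega)$ are the components of an element of $\partial h(\varsigma,z)/h(\varsigma,z)$. The $i$-th component of any such element is $O(h(\varsigma,z)^{-v_i})$, and $h(\varsigma,z)$ is bounded below. So $p$ is bounded, and $U(z)=-\beta'\log h(\varsigma,z)$ is globally Lipschitz.

By Step 4, a function $\psi$ of type (III) is $C^2$ near $\nu$-almost every $\omega$. At such points, (6) and homogeneity give

$$\mathcal A\psi\to\sum_{i\in I_l}\big(\partial_i^2\psi(\omega)-\beta b_i\partial_i\psi(\omega)\big).$$

Applying the rule with both signs yields

$$\mathbb E_\nu\big[\Delta_{I_l}\phi(z_{\le l})-\beta h(\omega)\,p_{I_l}\cdot\nabla_{I_l}\phi(z_{\le l})\big]=0\qquad\text{for all }\phi\in C_c^\infty.\tag{13}$$

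We claim, for $l=L,\dots,0$, that $Z_l(z_{\le l})=\int e^Udz_{>l}$ is finite, and that given $z_{\le l}$ the variable $z_{>l}$ has density $e^U/Z_l$. Since $U$ is Lipschitz, finiteness at one point implies that $\log Z_l$ is finite and Lipschitz everywhere. For $l=L$ the claim is trivial.

Assume the claim for some $l\ge1$. Use product test functions in (13). For almost every $z_{<l}$, the conditional law of $z_{I_l}$ then satisfies Lemma A.1, with

$$a=\mathbb E_\nu[-\beta h(\omega)p_{I_l}\mid z_{\le l}].$$

So this law has a density, and by the claim for $l$, so does the conditional law of $z_{\ge l}$. The condition on lines in Definition 1 and Fubini's theorem give $p_{I_l}=\nabla_{I_l}\log h(\varsigma,z)$ almost surely. Conditioning first on $z$ and using (12), we find

$$a=\mathbb E_\nu[\nabla_{I_l}U\mid z_{\le l}]=\nabla_{I_l}\log Z_l.$$

By Lemma A.1, the conditional density of $z_{I_l}$ is proportional to $Z_l$. This is the claim for $l-1$.

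For $l=0$ the claim says that $\int h(\varsigma,z)^{-\beta'}dz<\infty$. However, for large $t$ the set $\{z:h(\varsigma,z)\le t\}$ has volume at least $c\,t^{|v|-v_1}$, while $\beta'\le|v|-2v_1$. So the integral is infinite. Hence $\nu(\omega_1\ne0)=0$, which contradicts (11). $\square$

## A.4 PROOF OF THEOREM 3.1

**Step 1: a local supermartingale.** We find a function $Y$, comparable to a positive power of $|X|$, such that

$$\mathbb E\,\delta Y\le-cg\quad\text{near }\theta^*.\tag{14}$$

If $m=0$, take $Y=Q$ and use (7). Otherwise take $Y=V^\alpha$, with $V$ from Lemma A.4, $0<\alpha<1$ and $2c_1\alpha<\eta$. It suffices to check (14) along sequences on which $g/|X|^2$ either tends to zero or is bounded below.

In the first case put $Z=\delta V/V\ge-1$. By (10),

$$\mathbb EZ^2\ge\frac{\epsilon^2qg}{V}(2c_1-o(1)),\qquad\mathbb E|Z|^3=o(g/V).$$

The inequality $(1+Z)^\alpha\le1+\alpha Z-\frac12\alpha(1-\alpha)Z^2+C|Z|^3$ and (9) give

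$$\mathcal AY\le\alpha V^{\alpha-1}\big(2c_1\alpha-\eta+o(1)\big).$$

In the second case $F_0=1$ eventually, so $\mathcal AV\le-1$. Concavity gives $\mathcal AY\le-\alpha V^{\alpha-1}$. This proves (14).

**Step 2: local convergence.** Take $\rho'=\rho$ small in Lemma A.3. By (14), $\Sigma\le CY(\theta_1)$. As $\theta_1\to\theta^*$, the maximal inequality shows that the probability of reaching $|X|\ge\rho$ by time $T$ tends to zero.

By Lemma A.3, there is therefore an open neighbourhood $U$ of $\theta^*$ with the following property. From each point of $U$, with probability at least $1/2$, the chain (2) stays in the box, has $\sum_ng(\theta_n)<\infty$, and converges to a point of $J^*$. One Gaussian step reaches $U$ with positive probability from any point outside $J^*$. Since $\rho$ is arbitrarily small, this proves the last assertion of the theorem.

**Step 3: global convergence.** On a compact set disjoint from $J^*$, the probability of entering $U$ in one step is bounded below. By (L1), infinitely many visits to this set would force $\operatorname{dist}(\theta_n,J^*)\to0$, which is incompatible with those visits. So almost surely every such compact set is visited only finitely often.

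Enlarge $\mathbb B$ so that $J^*$ lies in its interior. Choose $r$ such that $\mathbb B$ and all its images under a noiseless step lie in $\{|\theta|<r\}$. The compact set $\mathcal K=\{|\theta|\le4r\}\setminus\operatorname{int}\mathbb B$ is disjoint from $J^*$.

For $0\le\sigma\le\epsilon\sqrt{K_0}$ we have $P(\sigma|\mathcal N|>3r)\le C\,P(2r\le\sigma|\mathcal N|\le3r)$. Hence, on $\{\theta_n\in\mathbb B\}$,

$$P(|\theta_{n+1}|>4r\mid\theta_n)\le C\,P(\theta_{n+1}\in\mathcal K\mid\theta_n).$$

Since $\mathcal K$ is visited finitely often, the conditional Borel–Cantelli lemma shows that the right side is almost surely summable. The same lemma then shows that the chain leaves $\mathbb B$ only finitely often. By Assumption 2.2 it eventually stays in $\mathbb B$, and all its accumulation points lie in $J^*$. $\square$

## A.5 PROOF OF THEOREM 3.2

Let $\theta^*$ be supercritical, so that $m\ge2$ and $\beta'<\gamma$. We first treat the limiting dynamics when the steps are comparable to $|X|$.

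**Lemma A.5.** *Let $d_0\ge1$. For $x\in\mathbb R^m$ and $\frac12u^THu=1$, put*

$$x'=x-\epsilon\tau\mathcal N_x,\qquad u'=(I-\epsilon H_\xi)u-\epsilon\tau\mathcal N_u,$$

*with independent standard Gaussian vectors $\mathcal N_x,\mathcal N_u$. There is $c_*\in(0,1]$ such that, for all such $x$ and $u$,*

$$\mathcal D:=\mathbb E\log\frac{|x'|^2+c_*Q(u')}{|x|^2+c_*Q(u)}>0.$$

*Proof.* The value $Q(u)$ lies between two positive constants. The function $e(x)=\mathbb E\log|x-\epsilon\mathcal N_x|^2$ is finite and continuous. It exceeds $\log|x|^2$, because the Laplacian of $\log|x|^2$ is a non-zero positive measure when $m\ge2$.

*Large $|x|$, $m\ge3$.* The heat equation and Jensen's inequality give

$$e(x)-\log|x|^2\ge\frac{(m-2)\epsilon^2}{|x|^2+m\epsilon^2}.$$

Also $\mathcal D\ge q(e(x)-\log|x|^2)-c_*Q(u)/|x|^2$. So $\mathcal D>0$ for $|x|\ge1$ when $c_*$ is small.

*Large $|x|$, $m=2$.* Here $\beta'<0$, so by (7) the difference $\mathbb EQ(u')-Q(u)$ is at least a positive constant. From $\mathbb E\log|x'|^2\ge\log|x|^2$ and $\log(1+c_*t)\ge c_*\log(1+t)$ we get

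$$\frac{|x|^2\mathcal D}{c_*}\ge|x|^2\,\mathbb E\log\Big(1+\frac{Q(u')}{|x'|^2}\Big)-Q(u).$$

By Fatou's lemma and compactness in $u$, the right side is positive for $|x|\ge r$, where $r$ does not depend on $c_*$.

*Bounded $|x|$.* If $q<1$, invertibility gives $Q(u')\ge aQ(u)$ on $\{\tau=0\}$, for some $a\in(0,1]$. Thus

$$\mathcal D\ge q\big[e(x)-\log(|x|^2+c_*Q(u))\big]+(1-q)\log\frac{|x|^2+c_*aQ(u)}{|x|^2+c_*Q(u)},$$

where the last term is absent if $q=1$. That term is at least $(1-q)\log a$, so $\mathcal D>0$ when $|x|$ and $c_*$ are both small. On the remaining compact range of $x$, the right side tends uniformly to $q(e(x)-\log|x|^2)>0$ as $c_*\to0$. $\square$

If $d_0=0$, put $c_*=1$.

**Step 1: the Lyapunov function.** Let $\hat g=|u|^2+\sum_i|x_i|^{k_i}\asymp g$, and put

$$t=-\log\hat g,\qquad\ell=-\log|X|,\qquad\ell_i=-\tfrac12\log(x_i^2+\hat g).$$

Then

$$2\ell\le t\le k_1\ell+C,\qquad\max\{\ell,v_it\}-C\le\ell_i\le\min\{t/2,\,-\log|x_i|\}.\tag{15}$$

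Fix $k'\in(2,k_m)$. Choose a smooth $\chi:\mathbb R\to[c_*/4,1]$ equal to $c_*/4$ on a neighbourhood of $(-\infty,2]$ and equal to $1$ on $[k',\infty)$. Define

$$W=\tfrac12\sum_i\ell_ix_i^2+t\,\chi(t/\ell)\,Q\ \asymp\ \ell|X|^2.$$

Let $W^X$ be the quadratic form obtained by freezing the coefficients $\ell_i$ and $t\chi(t/\ell)$ at $X$. The function $t\chi(t/\ell)$ has bounded first and second derivatives in $(t,\ell)$. Also $|\partial_j\hat g|\le C|X_j|$, $|\nabla\hat g|\le C\sqrt{\hat g}$ and $|\nabla^2\hat g|\le C$. Differentiation therefore gives, at the point $X$,

$$\partial_jW=\partial_jW^X+O(|X_j|),\qquad\nabla^2W=\nabla^2W^X+O(1).$$

Let $\varphi$ be any of $\hat g$, $x_i^2+\hat g$ and $|X|^2$. Then

$$\int_0^1\Big|\log\frac{\varphi(X+r\,\delta X)}{\varphi(X)}\Big|\,dr\le C\Upsilon.$$

For the positive part of the logarithm, use that $\sqrt\varphi$ is Lipschitz and $\varphi\ge cg$. For the negative part, note that $\varphi$ is a sum of powers of absolute values of coordinates. Keep the term that is largest at $X$, and use $\sup_a\int_0^1\log^-|1+ra|\,dr<\infty$.

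Taylor's formula with integral remainder now gives

$$\delta W=\delta W^X+\sum_jO(|X_j|)\,\delta X_j+O(g\Upsilon^3),\tag{16}$$

where the coefficients $O(|X_j|)$ are deterministic.

**Step 2: the drift of $W$.** By (16), (6), facts (a) and (c), and (7),

$$\mathcal AW\ge\sum_i\ell_i(1-\beta\omega_ib_i)+t\chi\,(\beta h(\omega)-\beta')-o(t).$$

We make three observations.

- When $\omega_i$ stays away from zero, $\ell_i=v_it+O(1)$. So (4) gives $\sum_i\ell_i\omega_ib_i=t\,h(\omega)+o(t)$.
- If $\chi\ne1$, then $\hat g\ge|X|^{k'}$. So $(1-\chi)h(\omega)\to0$.
- By (15), $\ell_1+\ell_2\ge2\ell-C$ and $\sum_{i\ge3}\ell_i\ge\gamma t-C$.

Since $\gamma\ge0$ and $\gamma>\beta'$, the number $\gamma-\chi\beta'$ has a positive lower bound for $\chi\in[c_*/4,1]$. Hence, for some $\eta>0$,

$$\mathcal AW\ge2\ell+(\gamma-\chi\beta')t-o(t)\ge(2+\eta)\ell.\tag{17}$$

**Step 3: $\mathbb E\,\delta\log W>0$ near $\theta^*$.** Put $\lambda=\sqrt g/|X|=O(1)$.

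Given $\xi$ and $\tau=1$, the point $\theta'$ has a density bounded by a constant times a Gaussian density of variance $\epsilon^2g$. The chart is bi-Lipschitz, so $X'/\sqrt g$ has a bounded density. Also $|X'|\le C|X|\Upsilon$ and $|\delta\log W|\le C+C|\log(|X'|/|X|)|$. It follows that

$$\|\tau\,\delta\log W\|_{L^2}\le C(1+|\log\lambda|).\tag{18}$$

Again it suffices to consider two kinds of sequences.

Suppose first that $\lambda\to0$. By (15), $|x_i|\,|\ell_i-\ell|=O(|X|)$. With (16), this gives

$$W=(\tfrac12+o(1))\,\ell|X|^2,\qquad\delta W=\ell\langle x,\delta x\rangle+o(\ell|X|\sqrt g)\Upsilon^3.$$

Thus $Z=\delta W/W$ satisfies $|Z|\le C\lambda\Upsilon^3$. The event $|Z|>1/2$ forces $\tau=1$ and has probability $O(\lambda^{10})$. By (18) and the Cauchy–Schwarz inequality, it contributes $o(\lambda^2)$ to the expectations of $\log(1+Z)$, $Z$ and $Z^2$. Expanding the logarithm off this event and using (17), we get

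$$\mathbb E\,\delta\log W=\mathbb EZ-\tfrac12\mathbb EZ^2+o(\lambda^2)=\frac{\epsilon^2qg}{2W}\big(\mathcal AW-2\ell+o(\ell)\big)>0.$$

Suppose next that $\lambda$ is bounded below. Then $h(\omega)\to0$, so $d_0\ge1$. Along a subsequence, $X/\sqrt g$ converges to a point $(x,u)$ with $\frac12u^THu=1$. By (6), $X'/\sqrt g$ converges in law to the pair $(x',u')$ of Lemma A.5, and $u'\ne0$ almost surely.

At points where $|u|\asymp|X|$, we have $t=2\ell+O(1)$ and $\ell_i=\ell+O(1)$, so $W=(\frac12+o(1))\,\ell\,(|x|^2+c_*Q)$. Hence $\delta\log W$ converges in law to the logarithm in Lemma A.5. It is uniformly integrable, by (18) on $\{\tau=1\}$ and by invertibility on $\{\tau=0\}$. Its expectation therefore tends to $\mathcal D>0$.

**Step 4: escape.** By facts (a) and (c), with (4) and (7),

$$\mathcal A\Big(\tfrac12\sum_iv_ix_i^2+Q\Big)\ge|v|-\beta'-o(1),$$

and $|v|-\beta'>0$. Fix a small $\rho$ in Lemma A.3. Up to and including time $T$, we have $|X_n|\le C\rho'^{\,1-2\kappa}$. Optional stopping therefore gives $\Sigma\le C\rho'$.

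Start outside $J^*$. By Step 3, $\log W(X_{n\wedge T})$ is a submartingale bounded above, so it has a finite limit almost surely. On $\{T=\infty\}$, the finiteness of $\Sigma$ would force $X_n\to0$ and $\log W\to-\infty$. Hence $T<\infty$ almost surely.

Now take $\rho'$ small, and put

$$U=\{|X|<\rho',\ |S|<\rho/2\},\qquad\mathcal K=\{\rho'\le|X|\le\rho,\ |S|\le\rho\}.$$

The set $\mathcal K$ is compact and disjoint from $J^*$. By Lemma A.3, the chain (2) reaches $\mathcal K$ with probability at least $1/2$ from each point of $U\setminus J^*$. By (L2), off $\mathcal Z$, infinitely many visits to $U$ almost surely imply infinitely many visits to $\mathcal K$. This proves item 1.

For item 2, cover $J^*$ by finitely many such sets $U$. Assumption 2.2 and the preceding paragraph show that, almost surely off $\mathcal Z$, some compact set disjoint from $J^*$ is visited infinitely often. From that set, each fixed open ball is reached in one step with probability bounded below. Apply (L2) to all balls with rational centre and radius. $\square$

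## A.6 PROOF OF COROLLARY 3.1

On $\mathcal Z$ the iterates are eventually constant, so we work off $\mathcal Z$. By Theorem 3.1, $\operatorname{dist}(\theta_n,J^*)\to0$ almost surely.

Cover $J^*$ by finitely many of the neighbourhoods $U$ from Step 2 of Appendix A.4 and Step 4 of Appendix A.5. One of them is visited infinitely often. By Theorem 3.2 it is almost surely a neighbourhood from Appendix A.4. The event that $\theta_n$ converges and $\sum_ng(\theta_n)<\infty$ is shift-invariant, and has probability at least $1/2$ from each point of that neighbourhood. By (L1) it occurs almost surely.

Finally, countably many neighbourhoods from Appendix A.5 cover all the supercritical minima. By Theorem 3.2, the limit almost surely lies in none of them. $\square$
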